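\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Two-stage distributionally robust model predictive control: a short proof of the average cost bound under LQR admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the average cost bound of Zheng, Huang and Zhu for two-stage distributionally robust model predictive control (TSDR-MPC). The assumptions are theirs: stabilizability and detectability, a Wasserstein ball of radius $\varepsilon$ containing the true and the zero distribution, and an LQR sequence that meets the input constraints along the closed loop. The average cost is shown to be at most $c(\sqrt{\varepsilon}+\varepsilon+\bar p)$. Here $\bar p\le1$ is the frequency of steps at which neither the shifted nor the LQR sequence is feasible with a suitably bounded constraint penalty. This gives their theorem as stated, for each fixed radius. It gives comparison functions independent of the radius when $\bar p=0$, which the original proof takes for granted. An example shows that the radius-independent statement is false without some such condition.
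\end{abstract}

\section{Introduction}\label{sec:intro}

Model predictive control (MPC) needs a description of future disturbances, and their distribution is usually known only through samples. Distributionally robust MPC therefore minimizes the largest expected cost over a set of distributions close to the data. A basic question is what this guarantees for the closed loop in the long run.

For zero-mean disturbances with bounded support, McAllister and Mohajerin Esfahani \cite{ME} bound the long-run cost by means of robust constraints and a terminal set. The TSDR-MPC scheme of Zheng, Huang and Zhu \cite{ZHZ} lies outside that setting. It allows time-varying non-zero means, replaces the state constraints by a penalty, and imposes no terminal invariant set. Its stability guarantee \cite[Theorem~3]{ZHZ} states that, under Assumptions \ref{as:lqr}--\ref{as:adm} below, there are $\bar\sigma_1,\bar\sigma_2,\bar\sigma_3\in\mathcal K_\infty$ such that
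\begin{align}
\bar l&:=\limsup_{\bar N\to\infty}\mathbb E\Big[\frac1{\bar N}\sum_{k=0}^{\bar N}l(x_k,u_k)\Big]\nonumber\\
&\le\bar\sigma_1(\varepsilon)+\bar\sigma_2(\bar\mu)+\bar\sigma_3(\tr\bar\Sigma),\label{eq:claim}
\end{align}
where $l$ is the stage cost, $\varepsilon>0$ is the radius of the ambiguity set, and $\bar\mu,\bar\Sigma$ bound the mean and covariance of the disturbance.

The proof in \cite{ZHZ}, the only one we know of, follows the worst-case optimal value along the trajectory. It uses the Gelbrich bound, a saddle point of the minimax problem, four propositions estimating parts of the cost, and a Young parameter tuned to $\varepsilon,\bar\mu,\bar\Sigma$. The proof below needs none of these. Its starting point is that the troublesome terms of the worst-case value do not depend on the input, so they cancel when two inputs are compared \emph{at the same time instant}.

The other ingredients are classical. Writing the input as a perturbation of a linear feedback, shifting the perturbations, and recovering the state from the stable linear loop is the method of Chisci, Rossiter and Zappa \cite{CRZ}. Lazar and Heemels \cite{LH} relate an optimization error to the loss in input-to-state stability. Mu\~noz-Carpintero and Cannon \cite{MC} bound an average cost by charging separately for exceptional time steps. The mechanism behind our example, that output constraints can destabilize a predictive controller, is known from Zafiriou and Marchal \cite{ZM}.

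The statement \eqref{eq:claim} has two readings. As printed, the functions $\bar\sigma_i$ are chosen after the closed loop is fixed, and then \eqref{eq:claim} only says that $\bar l$ is finite. In the \emph{uniform} reading, used in \cite[Remark~2]{ZHZ}, the same functions serve for all $\varepsilon,\bar\mu,\bar\Sigma$. This paper treats both.

1) Short proof: Under Assumptions \ref{as:lqr}--\ref{as:adm}, two short lemmas and one telescoping sum give $\bar l\le c(\sqrt\varepsilon+\varepsilon+\bar p)$, where $\bar p\in[0,1]$ is the frequency of irregular steps (Definition \ref{def:reg}). This proves the printed statement. The state weight $Q$ may be singular, as the assumptions allow, whereas the proof in \cite{ZHZ} divides by $\lambda_{\min}(Q)$.

2) Uniform bound: The proof in \cite{ZHZ} treats every step as regular. In that case $\bar p=0$, and the same estimate gives the uniform statement, with order $\varepsilon^{1/2}$ near zero in place of $\varepsilon^{1/6}$.

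3) Counterexample: The uniform statement is false under Assumptions \ref{as:lqr}--\ref{as:adm} alone, so the term $\bar p$ cannot be deleted.

Section \ref{sec:problem} recalls the scheme, and Section \ref{sec:nominal} reduces it to a nominal problem. Section \ref{sec:stability} proves the bound, Section \ref{sec:example} gives the counterexample, and Section \ref{sec:conclusion} concludes. No result of \cite{ZHZ} is used, and its computational results are not discussed.

\section{Problem Statement}\label{sec:problem}

\subsection{System Dynamics}

The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+Dw_k,
\end{equation}
with a given initial state $x_0$ and inputs in a compact neighbourhood $\mathcal U$ of the origin. The disturbances $w_k$ are independent, with means of norm at most $\bar\mu$ and covariances at most $\bar\Sigma$. The state constraints are $F_0x+G_0\le0$. With $\|x\|_M^2=x^TMx$, the stage cost is $l(x,u)=\|x\|_Q^2+\|u\|_R^2$, where $Q\succeq0$ and $R\succ0$.

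\begin{assumption}\label{as:lqr}
$(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.
\end{assumption}

By standard LQR theory \cite{AM}, there is then a matrix $P\succeq0$ with
\begin{gather}
P=Q+A^TPA-K^TSK,\label{eq:dare}\\
S=R+B^TPB\succ0,\qquad K=-S^{-1}B^TPA,\nonumber
\end{gather}
such that $A_K=A+BK$ has spectral radius less than one.

Given a state $x$, inputs $\bar u=(v_0,\dots,v_{N-1})$ and disturbances $\bar w=(\omega_0,\dots,\omega_{N-1})$, the predicted states are $y_0=x$ and $y_{i+1}=Ay_i+Bv_i+D\omega_i$. We stack them as
\[
(y_1,\dots,y_N)=\bar Ax+\bar B\bar u+\bar D\bar w .
\]
For $\bar w=0$ they are called nominal and denoted by $z_i$.

\subsection{Ambiguity Set}

Let $F=\diag(F_0,\dots,F_0)$ and $C_s=(F\bar D)^TCF\bar D$ with $C\succ0$. As in \cite{ZHZ}, the scheme requires $C_s\succ0$. Define
\[
W_C(\mathbb P,\mathbb Q)=\inf\ \tfrac12\,\mathbb E\|\bar w-\bar w'\|_{C_s}^2,
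\]
where the infimum is over all couplings of $\bar w\sim\mathbb P$ and $\bar w'\sim\mathbb Q$. The ambiguity set around the empirical distribution $\mathbb Q_k$ is
\[
\mathcal P_k=\{\mathbb P: W_C(\mathbb P,\mathbb Q_k)\le\varepsilon\}.
\]

\begin{assumption}\label{as:amb}
For every $k$, the set $\mathcal P_k$ contains the point mass $\mathbb O$ at zero and the true distribution $\mathbb P_k$ of $(w_k,\dots,w_{k+N-1})$.
\end{assumption}

The following moment bound is all that we need from the ambiguity set.

\begin{lemma}\label{lem:moment}
Let Assumption \ref{as:amb} hold and put $\rho=\sqrt{8\varepsilon/\lambda_{\min}(C_s)}$. Then $\mathbb E_{\mathbb P}\|\bar w\|^2\le\rho^2$ for all $\mathbb P\in\mathcal P_k$. In particular, $\mathbb E\|w_k\|^2\le\rho^2$.
\end{lemma}

\begin{proof}
Couple $\bar w\sim\mathbb P$ with $\bar w'\sim\mathbb Q_k$, and apply Minkowski's inequality to $\bar w=(\bar w-\bar w')+\bar w'$. Taking the infimum over couplings gives
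\[
(\mathbb E_{\mathbb P}\|\bar w\|_{C_s}^2)^{1/2}\le\sqrt{2W_C(\mathbb P,\mathbb Q_k)}+\sqrt{2W_C(\mathbb O,\mathbb Q_k)},
\]
and the right-hand side is at most $\sqrt{8\varepsilon}$.
\end{proof}

\subsection{Two-Stage Distributionally Robust MPC}

The predicted cost is $V=V_q+V_c$, where
\begin{align*}
V_q(x,\bar u,\bar w)&=\textstyle\sum_{i=0}^{N-1}l(y_i,v_i)+\|y_N\|_P^2,\\
V_c(x,\bar u,\bar w)&=\textstyle\sum_{i=1}^{N}h^T\max\{0,F_0y_i+G_0\}.
\end{align*}
Here $h\ge0$ and the maximum is componentwise. The penalty $V_c$ is the optimal value of the second-stage linear program of \cite{ZHZ}. It is nonnegative and globally Lipschitz. At time $k$, the controller minimizes
\begin{equation}\label{eq:mpc}
J_k(\bar u)=\sup_{\mathbb P\in\mathcal P_k}\mathbb E_{\mathbb P}[V(x_k,\bar u,\bar w)]
\end{equation}
over $\mathcal U'(x_k)$, where
\[
\mathcal U'(x)=\{\bar u\in\mathcal U^N:\|z_N\|^2\le l_c\|x\|^2\}.
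\]
A minimizer is denoted by $\bar u_k^*=(u_{0|k}^*,\dots,u_{N-1|k}^*)$ and its nominal states by $z_{i|k}^*$. The applied input is $u_k=u_{0|k}^*$.

The last assumption concerns the LQR sequence
\[
\bar u_f(x)=(Kx,KA_Kx,\dots,KA_K^{N-1}x).
\]

\begin{assumption}\label{as:adm}
Almost surely, $\bar u_f(x_k)\in\mathcal U^N$ for every $k$. Moreover, $A_K\mathbb X_f\subset\mathbb X_f$ and $K\mathbb X_f\subset\mathcal U$ for some compact neighbourhood $\mathbb X_f$ of the origin.
\end{assumption}

This is \cite[Assumption~3]{ZHZ}, where the nominal system starts at $x_k$; see also Remark \ref{rem:local}. Throughout, the closed loop is taken to be well defined, that is, $\mathcal U'(x_k)\ne\emptyset$ and the minimizers are selected measurably. Under Assumption \ref{as:adm}, the tuning rule of \cite{ZHZ},
\begin{equation}\label{eq:tuning}
l_c\ge\|A_K^N\|^2,
\end{equation}
ensures feasibility, because it gives $\bar u_f(x_k)\in\mathcal U'(x_k)$.

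From now on, $c$ denotes a positive constant that may change from line to line. It depends only on $A$, $B$, $D$, $Q$, $R$, $N$, $\mathcal U$, $F_0$, $G_0$, $h$ and $C$. In particular, it does not depend on $\varepsilon$, $\bar\mu$, $\bar\Sigma$, the state, the time or the samples.

\section{Nominal Reformulation of TSDR-MPC}\label{sec:nominal}

This section removes the worst-case expectation from the analysis and then introduces the candidate solutions.

\subsection{Excess cost of the nominal system}

Completing the square with \eqref{eq:dare} gives
\[
l(z,v)+\|Az+Bv\|_P^2=\|z\|_P^2+\|v-Kz\|_S^2 .
\]
Summing along the nominal states yields $V(x,\bar u,0)=\|x\|_P^2+\Delta(x,\bar u)$, with the nonnegative excess cost
\begin{align}
\Delta(x,\bar u)&=V_e(x,\bar u)+V_c(x,\bar u,0),\label{eq:excess}\\
V_e(x,\bar u)&=\textstyle\sum_{i=0}^{N-1}\|v_i-Kz_i\|_S^2.\nonumber
\end{align}
The \emph{residuals} $v_i-Kz_i$ are linear in $(x,\bar u)$ and vanish at $(x,\bar u_f(x))$. They are therefore linear functions of $\bar u-\bar u_f(x)$, and
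\begin{equation}\label{eq:Ve}
V_e(x,\bar u)\le c\|\bar u-\bar u_f(x)\|^2 .
\end{equation}

\begin{lemma}\label{lem:compare}
Let Assumptions \ref{as:lqr}--\ref{as:amb} hold. For every $\bar u\in\mathcal U'(x_k)$,
\[
\Delta(x_k,\bar u_k^*)\le\Delta(x_k,\bar u)+c\rho .
\]
\end{lemma}

\begin{proof}
Let $\bar Q=\diag(Q,\dots,Q,P)$. Expanding $V_q$ in $\bar w$ gives $V(x,\bar u,\bar w)=\Delta(x,\bar u)+\phi(x,\bar w)+r$, where
\begin{align*}
\phi(x,\bar w)&=\|x\|_P^2+2(\bar Ax)^T\bar Q\bar D\bar w+\|\bar D\bar w\|_{\bar Q}^2,\\
r&=2(\bar B\bar u)^T\bar Q\bar D\bar w+V_c(x,\bar u,\bar w)-V_c(x,\bar u,0).
\end{align*}
Since $\mathcal U$ is bounded and $V_c$ is Lipschitz, $|r|\le c\|\bar w\|$ for all $x$ and all $\bar u\in\mathcal U^N$. By Lemma \ref{lem:moment}, the number $\Phi_k=\sup_{\mathbb P\in\mathcal P_k}\mathbb E_{\mathbb P}[\phi(x_k,\bar w)]$ is finite and
\[
|J_k(\bar u)-\Delta(x_k,\bar u)-\Phi_k|\le c\rho,\qquad\bar u\in\mathcal U^N .
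\]
Insert this on both sides of $J_k(\bar u_k^*)\le J_k(\bar u)$ and cancel $\Phi_k$.
\end{proof}

Thus TSDR-MPC is nominal soft-constrained MPC solved to accuracy $c\rho$, uniformly in the state. The product of the state and the worst-case mean is contained in $\Phi_k$ and never has to be estimated.

\subsection{Candidate solutions}

At time $k+1$, Lemma \ref{lem:compare} will be applied to the LQR sequence or to the shifted sequence
\[
\bar u_{k+1}^c=(u_{1|k}^*,\dots,u_{N-1|k}^*,Kz_{N|k}^*).
\]
Let $L=\sqrt N\|h\|\|F\bar AD\|$, so that replacing $x$ by $x+Dw$ changes $V_c$ by at most $L\|w\|$.

\begin{definition}\label{def:reg}
Step $k$ is regular if some $\bar u\in\{\bar u_f(x_{k+1}),\bar u_{k+1}^c\}$ belongs to $\mathcal U'(x_{k+1})$ and satisfies
\begin{equation}\label{eq:reg}
V_c(x_{k+1},\bar u,0)\le V_c(x_k,\bar u_k^*,0)+L\|w_k\| .
\end{equation}
Put $\chi_k=0$ if step $k$ is regular and $\chi_k=1$ otherwise. The frequency of irregular steps is
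\[
\bar p=\limsup_{\bar N\to\infty}\frac1{\bar N}\sum_{k=0}^{\bar N}\mathbb E[\chi_k]\in[0,1].
\]
\end{definition}

The argument in \cite[Section~IV]{ZHZ} treats every step as regular. It takes the shifted sequence to be feasible, and it bounds the penalty of that sequence by $V_c(x_k,\bar u_k^*,0)$ plus a term that vanishes at $\bar w=0$. This is \eqref{eq:reg} without the allowance $L\|w_k\|$. Regularity holds in the two usual situations.

\begin{proposition}\label{prop:reg}
Under Assumption \ref{as:lqr}, step $k$ is regular if either

(a) $\bar u_f(x_{k+1})\in\mathcal U'(x_{k+1})$ and its nominal states $z_1,\dots,z_N$ satisfy the state constraints, or

(b) $\bar u_{k+1}^c\in\mathcal U'(x_{k+1})$ and $A_Kz_{N|k}^*$ satisfies the state constraints.
\end{proposition}

\begin{proof}
In case (a), the left-hand side of \eqref{eq:reg} is zero. In case (b), the sequence $\bar u_{k+1}^c$ started at $z_{1|k}^*$ produces the nominal states $z_{2|k}^*,\dots,z_{N|k}^*,A_Kz_{N|k}^*$. Hence $V_c(z_{1|k}^*,\bar u_{k+1}^c,0)\le V_c(x_k,\bar u_k^*,0)$, and \eqref{eq:reg} follows from $x_{k+1}=z_{1|k}^*+Dw_k$.
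\end{proof}

\section{Stability Analysis}\label{sec:stability}

With $e_k=u_k-Kx_k$, the closed loop is the stable linear system
\begin{equation}\label{eq:loop}
x_{k+1}=A_Kx_k+Be_k+Dw_k .
\end{equation}
It therefore suffices to control the sum of $\|e_k\|^2$, and this is done by telescoping the excess cost.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:lqr}--\ref{as:adm} hold. Then the closed loop under TSDR-MPC satisfies
\begin{equation}\label{eq:main}
\bar l\le c\,(\sqrt\varepsilon+\varepsilon+\bar p).
\end{equation}
If almost surely every step is regular, then Assumption \ref{as:adm} is not needed.
\end{theorem}

\begin{proof}
Put $\Delta_k=\Delta(x_k,\bar u_k^*)$ and $s_k=\|w_k\|+\chi_k$. We first show that
\begin{equation}\label{eq:step}
\Delta_{k+1}\le\Delta_k-\|e_k\|_S^2+c\rho+cs_k(1+\|x_k\|+s_k).
\end{equation}

1) Suppose that step $k$ is regular, with candidate $\bar u$. Let $e_{i|k}=u_{i|k}^*-Kz_{i|k}^*$ for $i<N$, and let $e_{N|k}=0$. Then $e_{0|k}=e_k$, and $\|e_{i|k}\|\le c(1+\|x_k\|)$ because $\mathcal U$ is bounded. Started at $x_{k+1}$, the shifted sequence has nominal states $z_{i+1|k}^*+A^iDw_k$ and residuals
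\[
e_{i+1|k}-KA^iDw_k,\qquad i=0,\dots,N-1,
\]
while the LQR sequence has zero residuals. For either candidate, expanding the squares gives
\[
V_e(x_{k+1},\bar u)\le V_e(x_k,\bar u_k^*)-\|e_k\|_S^2+cs_k(1+\|x_k\|+s_k).
\]
Adding \eqref{eq:reg} and applying Lemma \ref{lem:compare} at time $k+1$ proves \eqref{eq:step}.

2) Suppose that step $k$ is irregular. By Assumption \ref{as:adm} and \eqref{eq:Ve}, $V_e(x_{k+1},\bar u_{k+1}^*)\le c$. As $V_c$ is Lipschitz,
\[
\Delta_{k+1}\le c(1+\|x_{k+1}\|)\le c(1+\|x_k\|+s_k).
\]
This implies \eqref{eq:step}, since $s_k\ge1$ and $\Delta_k\ge\|e_k\|_S^2$.

Now let all sums run over $k=0,\dots,\bar N$, and put $Y=\sum(\|x_k\|^2+\|e_k\|^2)$. The norms $\|A_K^j\|$ are summable, so the convolution inequality $\|a*b\|_2\le\|a\|_1\|b\|_2$ applied to the solution of \eqref{eq:loop} gives
\[
Y\le c\|x_0\|^2+c\textstyle\sum(\|e_k\|_S^2+s_k^2).
\]
Bound $\sum\|e_k\|_S^2$ by summing \eqref{eq:step} and dropping $\Delta_{\bar N+1}\ge0$. This yields
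\[
Y\le c(\|x_0\|^2+\Delta_0)+c\textstyle\sum(\rho+s_k+s_k^2+s_k\|x_k\|).
\]
Since $cs_k\|x_k\|\le\frac12\|x_k\|^2+\frac12c^2s_k^2$, the last term can be absorbed into the left-hand side. Using also $\Delta_0\le c(1+\|x_0\|^2)$ and $l(x_k,u_k)\le c(\|x_k\|^2+\|e_k\|^2)$, we obtain, almost surely,
\[
\textstyle\sum l(x_k,u_k)\le c(1+\|x_0\|^2)+c\sum(\rho+s_k+s_k^2).
\]
By Lemma \ref{lem:moment}, $\mathbb E[s_k+s_k^2]\le\rho+2\rho^2+3\mathbb E[\chi_k]$. Taking expectations, dividing by $\bar N$ and letting $\bar N\to\infty$ gives $\bar l\le c(\rho+\rho^2+\bar p)$, which is \eqref{eq:main}. Assumption \ref{as:adm} was used only in case 2).
\end{proof}

Both readings of \eqref{eq:claim} follow by substitution.

\begin{corollary}\label{cor:main}
Let Assumptions \ref{as:lqr}--\ref{as:adm} hold, and let $\bar\sigma_2,\bar\sigma_3\in\mathcal K_\infty$ be arbitrary.

(a) For each fixed $\varepsilon>0$, the bound \eqref{eq:claim} holds with $\bar\sigma_1(t)=c(\sqrt t+t+t/\varepsilon)$.

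(b) If $\bar p=0$, it holds with $\bar\sigma_1(t)=c(\sqrt t+t)$, which does not depend on $\varepsilon$, $\bar\mu$ or $\bar\Sigma$.
\end{corollary}

Part (a) is \cite[Theorem~3]{ZHZ} as printed. Part (b) is its uniform version, under a weaker condition than the one used in the original proof. The discussion after \cite[Assumption~3]{ZHZ} suggests that the LQR prediction may also be meant to satisfy the state constraints. With that reading and the tuning rule \eqref{eq:tuning}, Proposition \ref{prop:reg}(a) gives $\bar p=0$, so the uniform version needs no further hypothesis.

\begin{remark}
The bounds $\bar\mu$ and $\bar\Sigma$ are absent from \eqref{eq:main} because Assumption \ref{as:amb} already limits the true disturbance in terms of $\varepsilon$. Suppose instead that $\mathcal P_k$ is only known to contain one of $\mathbb O$ and $\mathbb P_k$. Since $\mathbb E\|w_k\|^2\le\bar\mu^2+\tr\bar\Sigma$, Minkowski's inequality still gives both conclusions of Lemma \ref{lem:moment}, now with $\rho^2=c(\varepsilon+\bar\mu^2+\tr\bar\Sigma)$. The rest of the proof is unchanged. For $\bar p=0$ and all $\varepsilon\ge0$, it yields \eqref{eq:claim} with $\bar\sigma_1(t)=\bar\sigma_3(t)=c(\sqrt t+t)$ and $\bar\sigma_2(t)=c(t+t^2)$.
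\end{remark}

\section{Counterexample}\label{sec:example}

This section shows that the term $\bar p$ in \eqref{eq:main} reflects the behaviour of the controller. Consider
\[
x_{k+1}=\begin{bmatrix}0&1&0\\0&0&0\\0&0&0\end{bmatrix}x_k
+\begin{bmatrix}0\\1\\0\end{bmatrix}u_k
+\begin{bmatrix}0\\0\\1\end{bmatrix}w_k,
\]
with $\mathcal U=[-1,1]$, $Q=I$, $R=1$, $C=I$, and the state constraints
\[
\pm x^{(j)}\le2\quad(j=1,2,3),\qquad 2x^{(1)}-x^{(2)}\le1 .
\]
Take any horizon $N\ge1$, any $l_c\ge1$, and $h=h_0\mathbf 1$ with $h_0\ge6\cdot2^N$. Let all disturbances and all samples be zero, so that $\bar\mu=0$ and $\bar\Sigma=0$.

Here $P=\diag(1,2,1)$, $K=0$, $S=3$ and $C_s=2I$. Assumptions \ref{as:lqr}--\ref{as:adm} and the rule \eqref{eq:tuning} hold for every $\varepsilon$. Indeed, $\bar u_f=0$ is admissible at every state, and $\mathbb X_f=[-\frac13,\frac13]^3$ is invariant and even lies inside the state constraints.

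\begin{proposition}\label{prop:counter}
For this system and every $\varepsilon\ge0$, the closed loop started at $x^\circ=(1,1,0)^T$ stays at $x^\circ$, and $\bar l=3$. Hence Assumptions \ref{as:lqr}--\ref{as:adm} do not imply \eqref{eq:claim} with functions independent of $\varepsilon$.
\end{proposition}

\begin{proof}
With $v_{-1}=1$, the states predicted from $x^\circ$ are $y_{i+1}=(v_{i-1},v_i,\omega_i)^T$. The cost is thus a function of $\bar u$ plus a function of $\bar w$, and the controller minimizes
\[
\Delta(x^\circ,\bar u)=\textstyle\sum_{i=0}^{N-1}(3v_i^2+h_0q_i),
\]
where $q_i=\max\{0,2v_{i-1}-v_i-1\}$. Put $d_i=1-v_i\ge0$. Then $d_{-1}=0$ and $d_i\le2d_{i-1}+q_i$, so $\sum d_i\le(2^N-1)\sum q_i$. Since $v_i^2\ge1-2d_i$,
\[
\Delta(x^\circ,\bar u)\ge3N-6\textstyle\sum d_i+h_0\sum q_i\ge3N+6\sum q_i .
\]
The sequence $(1,\dots,1)$ has excess cost $3N$, and it is feasible because $z_N=x^\circ$. Every minimizer therefore has all $q_i=0$, and hence all $d_i=0$. Thus $u_k=1$, $x_k=x^\circ$ and $l(x_k,u_k)=3$ for all $k$. For fixed functions $\bar\sigma_i$, however, the right-hand side of \eqref{eq:claim} tends to zero with $\varepsilon$.
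\end{proof}

The closed loop in this example never violates a constraint. Any move toward the origin would cause a violation, and the controller keeps postponing it. Both candidates have penalty $h_0$ while the optimal sequence has penalty zero, so $\bar p=1$.

\begin{remark}\label{rem:local}
Assumption \ref{as:adm} cannot be reduced to its second sentence, which holds for any small sublevel set of a quadratic Lyapunov function of $A_K$. Take $x_{k+1}=2x_k+u_k+w_k$ with $w_k=0$, $\mathcal U=[-1,1]$, $Q=R=1$, $N=1$, $l_c=9$ and $x_0=2$. The problem is feasible at all times, but $x_k\ge2^k+1$, so $\bar l=\infty$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A TSDR-MPC input minimizes the nominal cost up to an error of order $\sqrt\varepsilon$ when the ambiguity set contains the zero distribution. Under the assumptions of \cite{ZHZ}, this fact and one telescoping sum give the average cost bound. The bound vanishes with the uncertainty if irregular steps have zero frequency, and without such a condition the average cost itself need not vanish. Both regularity and Assumption \ref{as:adm} are conditions on closed-loop trajectories, and this paper does not claim that the scheme enforces them.

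\end{document}
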